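\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Lg}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\dist}{dist}

\title{Smooth Routing in Heavy Traffic: Reflected UAS and an
Iterated-Logarithm Law for Many Identical Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far Reflected UAS, a softmax routing rule for parallel
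exponential queues, can be improved without giving up its smoothness. Call a
memoryless routing map \(\alpha\)-smooth if one additional job changes no
routing probability by more than a factor \(e^\alpha\). Call it monotone if
lengthening one queue never lowers the probability of choosing another. Fix
\(\alpha\), take \(N\) unit-rate servers at load \(1-\eps\), and let
\(N\to\infty\) and then \(\eps\to0\). Among monotone \(\alpha\)-smooth maps,
the least mean queue length per server is asymptotic to
\(\sqrt{2\log(1/\eps)/\alpha}\), and Reflected UAS attains it. Among all
\(\alpha\)-smooth maps, it is asymptotic to the iterated logarithm
\(\log^*(1/\eps)\). Both lower bounds hold for every \(N\) and, for the
capacity-weighted mean, for arbitrary service rates. The second follows from an
entropy inequality. The map that matches it depends on the load and on server
labels, and stores the addresses of short queues in the lengths of other
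queues.
\end{abstract}

\section{Introduction}

A routing rule that is to be tuned by gradient methods is usually chosen to
depend smoothly on the queue lengths. Reflected UAS, studied by Subedi
\cite{Subedi}, is such a rule: it sends each job to a server drawn from a
softmax distribution. That paper derives a drift inequality, which at load
\(1-\eps\) bounds the mean queue length by a multiple of \(1/\eps\), and it
offers differentiability as an advantage over hard dispatch rules. This raises
two questions. How much delay does smoothness force, and is softmax the best
smooth rule? We measure smoothness by the largest change \(\alpha\) that one
job can cause in the logarithm of a routing probability. For unit-rate servers,
Reflected UAS meets this constraint with \(\alpha\) equal to its inverse
temperature.

Our first answer concerns monotone maps, a class that contains Reflected UAS
for all parameter values. For fixed \(\alpha\), every monotone
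\(\alpha\)-smooth map has capacity-weighted mean queue length at least
\((1-o(1))\sqrt{2\log(1/\eps)/\alpha}\) as \(\eps\to0\). On unit-rate servers,
in the many-server limit, Reflected UAS attains this bound, including its
constant.

Our second answer is that monotonicity, rather than smoothness, is responsible
for almost all of this growth. Every \(\alpha\)-smooth map has
capacity-weighted mean queue length at least \(\log^*(1/\eps)-O_\alpha(1)\).
For sufficiently many identical servers we construct an \(\alpha\)-smooth map
that achieves \((1+o(1))\log^*(1/\eps)\). Reflected UAS is therefore beaten by
an unbounded factor by a map that is equally smooth and equally memoryless, and
no further first-order improvement is possible.

The constraint is that of differential privacy with respect to one job
\cite{DMNS}, and softmax is the exponential mechanism \cite{MT07}. The closest
earlier work concerns a single decision. There the exponential mechanism has an
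order-optimal tradeoff between additive error and smoothness in R\'enyi
divergence \cite{EMMZ}; see \cite{GFS} for related tradeoffs in randomized
selection. In a queueing system each decision changes the input of the later
ones, and our construction exploits this. The load-balancing literature has
instead constrained the number of sampled queues, where two samples give order
\(\log(1/\eps)\) \cite{VDK,Mitz}, or the dispatcher's memory, messages and
information \cite{GTZ,You}. We know of no earlier determination of the optimal
stationary queue length under a smoothness constraint. An iterated logarithm
also appears, as a number of communication rounds, in parallel balls-into-bins
allocation \cite{LW}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:monotone} treats
monotone maps, and Section~\ref{sec:entropy} proves the general lower bound.
Sections~\ref{sec:construction} and~\ref{sec:drift} construct and analyze the
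matching map, with one normalization step placed in the appendix.

\section{Model and Main Questions}
\label{sec:model}

There are \(N\) exponential servers with rates \(\mu_i>0\) and total capacity
\(\Lambda=\sum_i\mu_i\). Arrivals are Poisson with rate
\(\lambda=(1-\eps)\Lambda\), where \(0<\eps<1\). A \emph{routing map} assigns
to each \(q\in\Z_+^N\) a probability vector \(p(q)\) with positive entries.
With arrival rates \(r_i=\lambda p_i\), the queue-length chain has generator
\begin{equation}
\label{eq:generator}
\Lg f(q)=\sum_i r_i(q)\,[f(q+e_i)-f(q)]
+\sum_i\mu_i\one_{\{q_i>0\}}[f(q-e_i)-f(q)].
\end{equation}

\subsection{Smooth Routing Maps}

A positive function \(f\) is \emph{\(\alpha\)-smooth} if
\[
|\log f(q+e_j)-\log f(q)|\le\alpha\qquad\text{for all }q\text{ and }j.
\]
Sums of \(\alpha\)-smooth functions are \(\alpha\)-smooth. A routing map is
\(\alpha\)-smooth if every \(p_i\) is. It is \emph{monotone} if
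\(p_i(q+e_j)\ge p_i(q)\) whenever \(j\ne i\).

Reflected UAS is the map
\(p_i(q)\propto\mu_i^\gamma\exp(-\alpha(q_i+c)/\mu_i^\beta)\). It is monotone
and \((\alpha\max_i\mu_i^{-\beta})\)-smooth. For unit rates it reduces to
\(p_i(q)\propto e^{-\alpha q_i}\).

\begin{remark}
Every \(\alpha\)-smooth map has a differentiable extension. Take a smooth
\(\omega\ge0\) supported on \([-1,1]\), with \(|\omega'|\le2\) and
\(\omega(t)+\omega(t-1)=1\) on \([0,1]\). Then
\(\sum_qp(q)\prod_j\omega(x_j-q_j)\) is a \(C^\infty\) routing map on the
orthant that agrees with \(p\) on the lattice. Its logarithmic partial
derivatives are bounded by \(2(e^\alpha-1)\).
\end{remark}

\subsection{Cost of a Map}

If the chain is positive recurrent, let \(Q\) have its stationary law \(\pi\),
and define
\[
\bar\pi_k:=\sum_i\frac{\mu_i}{\Lambda}\Pp(Q_i=k),
\qquad m(p):=\sum_k k\,\bar\pi_k .
\]
Otherwise put \(m(p)=\infty\). For identical servers, \(m(p)=\E|Q|_1/N\).
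Balance of flow gives
\begin{equation}
\label{eq:flux}
\mu_i\Pp(Q_i=k+1)=\E[r_i(Q);\,Q_i=k],\qquad \bar\pi_0=\eps .
\end{equation}
We ask for the least value of \(m(p)\) over monotone \(\alpha\)-smooth maps,
and over all \(\alpha\)-smooth maps.

\subsection{Conventions}

Logarithms are natural. Let \(T_0=1\), \(T_{j+1}=e^{T_j}\), and
\(\log^*x:=\min\{j:T_j\ge x\}\). The letter \(C\) denotes positive absolute
constants that may change from line to line, and \(\sgn0=0\).

Our queue-length chains are irreducible and have bounded jump rates. We use the
standard drift facts \cite{MeynTweedie}. If \(V,f,g\ge0\) and
\(\Lg V\le-f+g\), then
\begin{equation}
\label{eq:comparison}
\int_0^t\E f(Q(s))\,ds\le \E V(Q(0))+\int_0^t\E g(Q(s))\,ds .
\end{equation}
For constant \(g\), this gives positive recurrence if \(f\) has finite sublevel
sets, and it gives \(\E f(Q)\le g\) in stationarity. Also \(\E\,\Lg V(Q)=0\)
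whenever \(V\) is \(\pi\)-integrable.

The \emph{basic coupling} of two chains \cite{Liggett} uses common service
clocks. Arrivals to queue \(i\) occur in both chains at the smaller of the two
rates, and in one chain at the remaining rate.

For an integer \(L\ge0\), put \(a_L(k):=e^{\alpha(L-k-1/2)}\). A unit-rate queue
with arrival rate \(a_L(k)\) in state \(k\) has stationary law
\(\nu_L(k)\propto e^{-\alpha(k-L)^2/2}\) on \(\Z_+\). For integers \(t\ge0\),
\begin{equation}
\label{eq:gauss}
\nu_L\{k\le L-t\}\le e^{-\alpha t^2/2},
\qquad \sum_kk\,\nu_L(k)\le L+C\alpha^{-1/2}.
\end{equation}
The first bound follows by comparing \(\nu_L(L-t-j)\) with \(\nu_L(L+j)\). The
second follows from
\(\sum_{j\ge0}je^{-\alpha j^2/2}\le C\alpha^{-1/2}\sum_{j\ge0}e^{-\alpha j^2/2}\).

\section{Monotone Routing Theory}
\label{sec:monotone}

\subsection{Lower Bound}

Under a monotone smooth map, a run of fast services can raise a server's arrival
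rate only by a factor \(e^\alpha\) per job served. This limits how rarely the
server can be idle.

\begin{proposition}
\label{prop:drain}
Let \(p\) be monotone and \(\alpha\)-smooth, with a positive recurrent chain.
For every \(k\ge1\),
\[
\eps\ \ge\ \tfrac12\,\bar\pi_k^{\,k+1}\,(6k)^{-k}\,e^{-\alpha k(k+1)/2}.
\]
\end{proposition}

\begin{proof}
Fix \(i\), rescale time so that \(\mu_i=1\), and put \(z=\Pp(Q_i=k)\). Let
\(I_1,\dots,I_k\) be consecutive intervals of lengths
\(|I_j|=ze^{-\alpha j}/(6k)\), with union \([0,t_*]\). Fix \(t_j\in I_j\).

Let \(Q(\cdot)\) be stationary. Let \(Q'(\cdot)\) start from the same state and
follow the same dynamics, with additional service attempts at server \(i\) at
times \(t_1,\dots,t_k\). If \(q'\le q\) and \(q'_l=q_l\), monotonicity gives
\(r_l(q')\le r_l(q)\). The basic coupling therefore keeps \(Q'\le Q\).

Let \(\tau\) be the first time at which the ordinary service clock of \(i\)
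rings or a job joins queue \(i\) in either process. On \(\{Q_i(0)=k\}\), at
times in \(I_j\) before \(\tau\), we have \(Q_i-Q_i'\le j\). Monotonicity and
then smoothness give
\[
r_i(Q')\le r_i\bigl(Q-(Q_i-Q'_i)e_i\bigr)\le e^{\alpha j}r_i(Q).
\]
Since \(\E r_i(Q)\le1\) by \eqref{eq:flux},
\[
\Pp(Q_i(0)=k,\ \tau\le t_*)\le\sum_j(1+2e^{\alpha j})|I_j|\le z/2 .
\]

Now condition the unmodified chain on the service clock of \(i\) ringing in
\([0,t_*]\) exactly at \(t_1,\dots,t_k\). Let \(\phi(t_1,\dots,t_k)\) be the
conditional probability that \(Q_i(0)=k\) and no job joins queue \(i\) during
\([0,t_*]\). This conditioned chain has the law of \(Q'\) given that the
ordinary clock does not ring. The last display thus shows that
\(e^{-t_*}\phi\ge z/2\). Queue \(i\) ends empty on the event defining \(\phi\),
so
\[
\Pp(Q_i(t_*)=0)\ge\int_{I_1\times\dots\times I_k}e^{-t_*}\phi
\ \ge\ \tfrac12z^{k+1}(6k)^{-k}e^{-\alpha k(k+1)/2}.
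\]
Average over \(i\) with weights \(\mu_i/\Lambda\), and use the convexity of
\(z^{k+1}\).
\end{proof}

\begin{theorem}
\label{thm:monotone}
Fix \(\alpha>0\). As \(\eps\to0\), uniformly over \(N\), the service rates, and
monotone \(\alpha\)-smooth maps \(p\),
\[
m(p)\ge\sqrt{\frac{2\log(1/\eps)}{\alpha}}-O_\alpha\bigl(\log\log(1/\eps)\bigr).
\]
\end{theorem}

\begin{proof}
Assume \(m(p)<\infty\) and put \(M=\lceil m(p)\rceil\). Markov's inequality gives
\(\sum_{k\le M}\bar\pi_k\ge1/(M+1)\), so \(\bar\pi_k\ge(M+1)^{-2}\) for some
\(k\le M\). By Proposition~\ref{prop:drain}, or by \eqref{eq:flux} if \(k=0\),
\[
\log(1/\eps)\le\tfrac\alpha2M(M+1)+CM\log(2M).
\]
If \(M\le\sqrt{2\log(1/\eps)/\alpha}\), the right side is at most
\(\frac\alpha2\bigl(M+O_\alpha(\log\log(1/\eps))\bigr)^2\), which gives the
claim. Otherwise the claim is immediate.
\end{proof}

\subsection{Reflected UAS Attains the Bound}

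\begin{theorem}
\label{thm:uas}
For Reflected UAS on \(N\) unit-rate servers, with \(\alpha>0\) and
\(\eps\in(0,1)\) fixed,
\[
\limsup_{N\to\infty}m(p)\le\sqrt{\frac{2\log(1/\eps)}{\alpha}}+1+\frac{C}{\sqrt\alpha}.
\]
\end{theorem}

\begin{proof}
Longer queues receive smaller probabilities, so Chebyshev's sum inequality gives
\(\Lg\sum_iq_i^3\le\sum_i(-3\eps q_i^2+6q_i+1)\). The chain is therefore
positive recurrent, and \(\E Q_i^2\le C/\eps^2\) for all \(N\).

Let \(L\) be the least positive integer with \(e^{-\alpha L^2/2}<\eps\). Write
\(r_i=\chi a_L(Q_i)\), where \(\chi=\lambda/\sum_ja_L(Q_j)\). Let \(\tilde Q\)
consist of \(N\) independent queues with arrival rates
\(\tilde r_i=a_L(\tilde Q_i)\). Both chains are positive recurrent, so their
basic coupling has a stationary law. Services do not increase
\(\sum_i(Q_i-\tilde Q_i)^+\), and arrivals give it the drift
\[
\sum_{i:\,Q_i>\tilde Q_i}(r_i-\tilde r_i)+\sum_{i:\,Q_i=\tilde Q_i}(r_i-\tilde r_i)^+ .
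\]
If \(\chi\le1\), this is nonpositive. If \(\chi>1\), then \(r_i>\tilde r_i\)
whenever \(Q_i\le\tilde Q_i\), so the drift is at most
\(\lambda-\sum_i\tilde r_i\). Hence
\[
0\le\E\Bigl[1-\eps-\frac1N\sum_i\tilde r_i\,;\ \chi>1\Bigr].
\]
The average of the \(\tilde r_i\) converges in \(L^1\) to
\(1-\nu_L(0)>1-\eps\). It follows that \(\Pp(\chi>1)\to0\).

By \eqref{eq:flux}, \(\bar\pi_{k+1}\le a_L(k)\bar\pi_k+\Pp(\chi>1)\). Every limit
point of \(\bar\pi\) thus has a nonincreasing density with respect to
\(\nu_L\), and so has mean at most that of \(\nu_L\). The second-moment bound
and \eqref{eq:gauss} complete the proof.
\end{proof}

\section{Entropy Bound for All Smooth Maps}
\label{sec:entropy}

\subsection{Stationary Entropy Balance}

Without monotonicity, the other queues may amplify the response to a short
queue. Their total effect is limited by the fact that the entropy of a
stationary chain is constant. Entropy balances of this kind are classical
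\cite{Schnakenberg}. Write \(\kl(a,b):=a\log(a/b)-a+b\ge0\).

\begin{proposition}
\label{prop:entropy}
Suppose that \(m(p)<\infty\) and that \(p_i(q)\le e^\alpha p_i(q+e_i)\) for all
\(i\) and \(q\). Then
\[
\sum_{k\ge0}\kl(\bar\pi_{k+1},\bar\pi_k)\le\alpha+\eps .
\]
\end{proposition}

\begin{proof}
A law on \(\Z_+^N\) with finite mean has finite entropy. Thus \(\log\pi\) is
\(\pi\)-integrable, and \(\E\,\Lg\log\pi=0\) reads
\[
\sum_{q,i}\mu_i\pi(q+e_i)\log\frac{\pi(q+e_i)}{\pi(q)}
=\lambda\sum_{q,i}\pi(q)p_i(q)\log\frac{\pi(q+e_i)}{\pi(q)} .
\]
Both series converge absolutely, by stationarity and boundedness of the rates.
By Jensen's inequality, the right side is at most
\[
\lambda\log\sum_{q,i}\pi(q+e_i)p_i(q)
\le\lambda\log\Bigl(e^\alpha\sum_{q,i}\pi(q+e_i)p_i(q+e_i)\Bigr)\le\lambda\alpha .
\]
Group the terms on the left by the value \(k=q_i\). By the log-sum inequality,
the left side is at least
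\(\Lambda\sum_k\bar\pi_{k+1}\log(\bar\pi_{k+1}/\bar\pi_k)\). Divide by
\(\Lambda\) and add \(\sum_k(\bar\pi_k-\bar\pi_{k+1})=\eps\).
\end{proof}

\subsection{The Iterated Logarithm}

\begin{theorem}
\label{thm:lower}
Put \(\tau=\alpha+\eps\). For every \(N\), all service rates, and every
\(\alpha\)-smooth map,
\[
m(p)\ \ge\ \log^*(1/\eps)+\frac1{\sqrt{8\tau}}-\log^*\bigl(4\max\{\tau,1/\tau\}\bigr)-4 .
\]
\end{theorem}

\begin{proof}
Assume \(m(p)<\infty\). Put \(S=\log^*(1/\eps)\) and
\(j_0=\log^*(4\max\{\tau,1/\tau\})\). For real \(t\) we have
\(ta\le\kl(a,b)+(e^t-1)b\). Taking \(a=\bar\pi_{k+1}\), \(b=\bar\pi_k\) and
\(e^t=1/b\) gives
\[
\bar\pi_{k+1}\log(1/\bar\pi_k)\le\tau+1 .
\]
The numbers \(z_k:=2(\tau+1)/\bar\pi_k\) therefore satisfy
\[
z_k\le2(\tau+1)e^{z_{k+1}/2}\le e^{z_{k+1}},
\]
where we used \(2(\tau+1)\le e^{\tau+1}\le e^{z_{k+1}/2}\). Since
\(z_0\ge1/\eps>T_{S-1}\), we get \(z_k>T_{S-1-k}\) for \(k<S\).

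Let \(k_0=\max\{0,S-1-j_0\}\). We have \(T_{j+1}\ge2T_j\) and
\(T_{j_0}\ge2(\tau+1)/\min\{\tau,1\}\), so
\[
\bar\pi_k\le2^{k-k_0}\min\{\tau,1\}\qquad(k\le k_0).
\]
When \(k_0=0\), this holds because \(\bar\pi_0=\eps\).

Next, \(\kl(a,b)\ge(\sqrt a-\sqrt b)^2\). Proposition~\ref{prop:entropy} and the
Cauchy--Schwarz inequality give
\(\sqrt{\bar\pi_{k_0+j}}\le\sqrt\tau+\sqrt{j\tau}\), and hence
\(\bar\pi_{k_0+j}\le2(j+1)\tau\). For \(F_k=\bar\pi_0+\dots+\bar\pi_k\), the two
estimates yield
\[
\sum_{k<k_0}F_k\le2,\qquad F_{k_0+j}\le\tau(j+2)^2 .
\]
At least \((2\tau)^{-1/2}-2\) values of \(j\ge0\) thus have \(F_{k_0+j}\le1/2\).
Therefore \(m(p)=\sum_k(1-F_k)\ge k_0-3+(8\tau)^{-1/2}\).
\end{proof}

\section{Why the Monotone Bound Fails in General}
\label{sec:construction}

A smooth map cannot react strongly to one short queue. It can, however, react
weakly to any function of the state, and it can react strongly to a large change
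in a sum of many queue lengths. We combine the two. A weak bias writes the
address of a short queue into signed sums of other queues, and a second stream
of jobs reads that address. With \(d\) servers per stored address, this can
direct a fraction of order \(1/\log^2d\) of the arrivals. Each use of the device
gains one exponential in the idle probability and costs one job per server.

\subsection{Modules}

We first drop the requirement that the arrival rates have a constant sum.
Consider \(n\) unit-rate servers with bounded positive arrival rates \(r_i(q)\).
Let \(\Lg^\chi\) be the generator \eqref{eq:generator} with rates \(\chi r_i\).
The system is a \emph{module} if there are a function \(V\) and a constant \(B\)
such that, for all \(q\), \(i\) and \(\chi\in[0,1]\),
\begin{equation}
\label{eq:module}
V(q)\ge\sum_jq_j^2,\qquad
|V(q+e_i)-V(q)|\le B(1+|q|_1),\qquad
\Lg^\chi V(q)\le B-|q|_1 .
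\end{equation}
Its mean queue length and idle fraction are the stationary per-server averages
at \(\chi=1\). The following statement is proved in
Appendix~\ref{sec:appendix}.

\begin{proposition}
\label{prop:normalize}
Let \(\eps\le1/4\). Suppose that a module has \((\alpha/2)\)-smooth rates, idle
fraction at most \(\eps/4\), and mean queue length \(m_0\). Then for all
sufficiently large \(N\) there is an \(\alpha\)-smooth routing map on \(N\)
unit-rate servers at load \(1-\eps\) with \(m(p)\le m_0+4\).
\end{proposition}

\subsection{Parameters}

Fix \(\alpha\in(0,1]\) and \(\eps\le1/4\), and put \(S=\log^*(1/\eps)\ge2\). We
build a module with \(2\alpha\)-smooth rates.

Fix a smooth even function \(\varphi\ge0\), with \(\varphi\), \(|\varphi'|\) and
\(|\varphi''|\) bounded by an absolute constant \(C_0\ge1\), such that
\begin{equation}
\label{eq:phi}
\varphi'(y)=\sgn y\qquad\text{whenever }\dist(y,8\Z)>1 .
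\end{equation}
To obtain one, take a smooth \(8\)-periodic function of mean zero that vanishes
near \(0\) and equals \(1\) off \([-1,1]+8\Z\). Integrate it from \(0\) to
\(|y|\) and add a constant.

With \(C_1\) a large absolute constant, define
\[
\kappa=\frac{2^{-14}}{C_0},\qquad K=\frac1{\kappa\alpha},\qquad
\theta=\frac{\alpha^2}{4S^2},\qquad d_0=\bigl\lceil(C_1S/\alpha)^8\bigr\rceil,
\]
\[
L=S+\Bigl\lceil\sqrt{2\alpha^{-1}\log d_0}\Bigr\rceil,\qquad
L'=S+\bigl\lceil16\alpha^{-1}\log d_0\bigr\rceil .
\]
For each \emph{stage} \(s=1,\dots,S\), define
\[
d_s=\bigl\lceil\exp(d_{s-1}^{1/4})\bigr\rceil,\qquad
b_s=\lceil16\log d_s\rceil,\qquad h_s=\lfloor\theta d_s/b_s\rfloor,
\]
\[
\theta_s=\frac{h_sb_s}{d_s},\qquad
\zeta_s=\frac1{2C_0Kb_s^2},\qquad
\delta_s=\frac{\alpha\theta_s\zeta_s}{64}.
\]
For large \(C_1\) we have \(d_s^{1/8}\ge\exp(d_{s-1}^{1/8})\). Hence
\(d_S^{1/8}\ge T_S\ge1/\eps\) and \(\sum_sb_s^{-2}\le1\). Also
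\(\theta d_s/b_s\ge2\) and \(b_s^2\le Cd_{s-1}^{1/2}\), so
\(\delta_sd_{s-1}\ge\alpha^4d_0^{1/2}/(CS^2)\). We may therefore fix \(C_1\) so
that
\begin{equation}
\label{eq:parameters}
\begin{gathered}
e^{b_s/8}\ge4b_sd_s,\qquad \theta/2\le\theta_s\le\theta,\qquad
\sum_s\delta_s\le\kappa\alpha\theta/8,\\
\delta_sd_{s-1}\ge128S,\qquad d_S\ge16S/\eps .
\end{gathered}
\end{equation}
The number of servers \(n\) is a large multiple of \(d_1\cdots d_S\), and
\(R_s:=n/d_s\). We omit the subscript \(s\) when the stage is fixed.

\subsection{Lists and Registers}

The next statement combines the usual random construction of a disperser with
Gilbert's greedy code \cite{Gilbert}.

\begin{proposition}
\label{prop:lists}
For each stage there are \(R\) lists of servers, possibly empty, such that:
\begin{enumerate}
\item each list has at most \(4bd\) members, and each server is in at most \(b\)
lists;
\item every set of \(R\) servers meets at least \(R/4\) lists;
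\item the members \(i\) of each list can be given words \(z^i\in\{-1,1\}^b\)
with \(|z^i-z^j|_1\ge b/2\) for \(i\ne j\).
\end{enumerate}
\end{proposition}

\begin{proof}
Let each server draw \(b\) lists independently and uniformly, and join them.
The probability that some \(R\) servers meet at most \(R/2\) lists is at most
\(\binom nR2^R2^{-bR}\le(2ed\,2^{-b})^R<1\). Fix an outcome where this does not
happen. At most \(R/4\) lists have more than \(4bd\) members; make those lists
empty. By Hoeffding's inequality, a Hamming ball of radius \(b/4\) contains at
most a fraction \(e^{-b/8}\) of all words. Greedy selection thus gives at least
\(e^{b/8}\ge4bd\) suitable words.
\end{proof}

Each list is given a \emph{register} made of \(b\) \emph{cells}. A cell consists
of \(h\) pairs of servers, called \emph{twins}. The twin of \(i\) is denoted
\(i'\), and twins carry opposite signs \(\sigma_i=-\sigma_{i'}\in\{-1,1\}\). All
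cells, over all stages, are disjoint. Their members are called \emph{helpers}
and number at most \(2S\theta n\le n/4\). The remaining servers are
\emph{ordinary}. Lists may contain servers of both kinds.

Let \(\psi\) be the odd \(8\)-periodic function with
\(\psi(v)=\min\{v,1,4-v\}\) on \([0,4]\). A cell has signed sum
\(Z=\sum_{i\in\mathrm{cell}}\sigma_iq_i\) and \emph{reading} \(\psi(Z/K)\). The
readings of a register form a vector \(x\in[-1,1]^b\).

The \emph{target} of a stage-\(s\) register is the lowest-numbered member \(i\)
of its list with \(q_i\le S-s\), if there is one. The \emph{desired word} is
then \(z^i\); without a target it is \((1,\dots,1)\). For a cell whose desired
bit is \(t\), put
\[
y=tZ/K-2 .
\]
The reading differs from \(t\) exactly when \(\dist(y,8\Z)>1\), and in that case
the cell is called \emph{wrong}. The \emph{write signal} of the cell is
\[
w=-t\,\sgn(y)\,\one_{\{\text{wrong}\}},\qquad\text{so that}\quad wZ\le2K .
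\]
All of these quantities are functions of the current state \(q\).

\subsection{Arrival Rates}

A stage-\(s\) register with reading \(x\) sends jobs to each member \(i\) of its
list at the \emph{read rate}
\begin{equation}
\label{eq:read}
\delta d\;\exp\bigl(-\alpha K(|x-z^i|_1-b/8)^+\bigr)\;\exp\bigl(-\alpha(q_i-S)^+\bigr).
\end{equation}
Let \(u_i\) be the sum of the read rates into server \(i\). An ordinary server
has arrival rate \(r_i=a_L(q_i)+u_i\). A helper in a cell with write signal
\(w\) has arrival rate
\begin{equation}
\label{eq:helper}
r_i=1+\frac\alpha4\sgn\bigl(L'-\tfrac12-\min\{q_i,q_{i'}\}\bigr)
-\kappa\alpha\sgn(q_i-q_{i'})+\frac\alpha{16}\sigma_iw+u_i .
\end{equation}

\begin{proposition}
\label{prop:rates}
These rates are positive, bounded and \(2\alpha\)-smooth. In every state,
\begin{equation}
\label{eq:readtotal}
\sum_iu_i\le\kappa\alpha\theta n/4,\qquad \sum_iu_i(q_i+1)\le S\theta n .
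\end{equation}
A register that has a target and at most \(b/16\) wrong cells sends jobs to its
target at rate \(\delta d\).
\end{proposition}

\begin{proof}
For a helper, \(r_i-u_i\) lies in \([1-3\alpha/8,1+3\alpha/8]\) and is therefore
\(\alpha\)-smooth. The function \(a_L(q_i)\) is also \(\alpha\)-smooth. One job
changes at most one reading, by at most \(1/K\), so \eqref{eq:read} is
\(2\alpha\)-smooth.

At most one member of a list has \(|x-z^i|_1<b/4\). For every other member, the
first exponential in \eqref{eq:read} is at most \(e^{-b/8}\le1/(4bd)\). These
exponentials thus sum to at most \(2\) over a list, which gives
\(\sum_iu_i\le2n\sum_s\delta_s\). Both bounds in \eqref{eq:readtotal} now follow
from \eqref{eq:parameters}, the second because
\((k+1)e^{-\alpha(k-S)^+}\le2S/\alpha\) for all \(k\). Finally, if at most
\(b/16\) cells are wrong, the target \(i\) has \(|x-z^i|_1\le b/8\) and
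\(q_i\le S\).
\end{proof}

\section{Drift Calculations}
\label{sec:drift}

\subsection{Stability and Mean Queue Length}

\begin{proposition}
\label{prop:mean}
The system above is a module, and its mean queue length is at most
\(S+C\sqrt{\log(S/\alpha)/\alpha}\).
\end{proposition}

\begin{proof}
Define
\[
V_1=\sum_{i\text{ ordinary}}\bigl((q_i-L)^+\bigr)^2,\qquad
V_2=\sum_{\text{pairs}}\Bigl[\bigl((\min\{q_i,q_{i'}\}-L')^+\bigr)^2+(q_i-q_{i'})^2\Bigr].
\]
An arrival at \(i\) raises either function by at most \(4(q_i+1)\). By
\eqref{eq:readtotal}, the read rates contribute at most \(4S\theta n\) to either
drift. We now bound the remaining contributions.

For an ordinary server with \(v=(q_i-L)^+\), the drift of \(v^2\) is at most
\(2-2v(1-e^{-\alpha v})\le3-\sqrt\alpha\,v\).

For a pair, let \(i\) be a shorter twin and \(v=(q_i-L')^+\). The first term of
the pair in \(V_2\) is at most \(v^2\) in all states, with equality in the
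current one. If \(q_i\ge L'\), then \(r_i-u_i\le1-\alpha/8\). The drift of this
term is therefore at most \(2-\alpha v/4\).

For the second term, let \(e=q_i-q_{i'}\) with \(\sigma_i=1\). The drift of
\(e^2\) is at most
\[
2e\Bigl(-2\kappa\alpha\sgn e+\frac\alpha8w+\one_{\{q_i=0\}}-\one_{\{q_{i'}=0\}}\Bigr)+6
\ \le\ -4\kappa\alpha|e|+\frac\alpha4we+6 .
\]
Over a cell, the terms \(\alpha we/4\) sum to \(\alpha wZ/4\le1/(2\kappa)\).
Altogether,
\[
\Lg V_1\le Cn-\sqrt\alpha\sum_{i\text{ ordinary}}(q_i-L)^+,\qquad
\Lg V_2\le CS\theta n-\frac\alpha C\sum_{i\text{ helper}}(q_i-L')^+ .
\]

With services alone, \(\Lg^0(V_1+V_2)\le n\). Hence
\(V=B_0(V_1+V_2)+\sum_iq_i^2\), with \(B_0\) large, satisfies
\eqref{eq:module} at \(\chi=0\) and at \(\chi=1\). Since \(\Lg^\chi\) is affine
in \(\chi\), the system is a module. The two drift bounds show that its mean
queue length is at most
\[
L+C\alpha^{-1/2}+CS\theta(L'+1/\alpha).
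\]
The last term is at most \(C\), because \(L'\le CS/\alpha^2\). Finally,
\(\log d_0\le C\log(S/\alpha)\).
\end{proof}

\subsection{Drift of One Stage}

Let \(X_s:=\#\{i:q_i\le S-s\}\) for \(0\le s\le S\), so that \(X_S\) counts the
idle servers. Fix a stage \(s\ge1\), put \(k=S-s\), and define
\[
\Psi:=\sum_i(k+1-q_i)^++\zeta\sum_{\text{cells of stage }s}K\varphi(y).
\]
The second term lies in \([0,R]\), so
\begin{equation}
\label{eq:sandwich}
X_s\le\Psi\le SX_s+R .
\end{equation}

\begin{proposition}
\label{prop:stage}
In every state with \(X_s\ge R\), we have \(\Lg\Psi\le2X_{s-1}-\delta n/16\).
\end{proposition}

\begin{proof}
Split each increment of \(\Psi\) into three parts: the change in the first sum,
the change in the second term with the desired words held fixed, and the change
caused by then updating the desired words.

Desired words of this stage change only when some \(q_i\) moves between \(k\) and
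\(k+1\). Such a move affects at most \(b\) registers, so the third part is at
most \(\zeta b^2KC_0=1/2\). The first and third parts together thus contribute
at most
\begin{equation}
\label{eq:parts}
\tfrac32X_{s-1}-\tfrac12\sum_{i:\,q_i\le k}r_i .
\end{equation}
Let \(Y\) be the number of wrong cells in this stage. At least \(R/4\) registers
have a target, by Proposition~\ref{prop:lists}. At most \(16Y/b\) registers have
more than \(b/16\) wrong cells. By Proposition~\ref{prop:rates}, the sum in
\eqref{eq:parts} is at least \(\delta d(R/4-16Y/b)\). Hence \eqref{eq:parts} is
at most
\begin{equation}
\label{eq:first}
\tfrac32X_{s-1}-\frac{\delta n}8+\frac{8\delta d}{b}\,Y .
\end{equation}

For the second part, consider one cell. The first two terms of
\eqref{eq:helper} cancel between twins, so
\[
\Lg Z=\frac{\alpha h}8w+\sum_{i\in\mathrm{cell}}\sigma_i
\bigl(-\kappa\alpha\sgn(q_i-q_{i'})+u_i+\one_{\{q_i=0\}}\bigr).
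\]
The jump rate of \(Z\) is at most \(6h+\sum_{i\in\mathrm{cell}}u_i\). By Taylor's
formula and \eqref{eq:phi}, the drift of \(K\varphi(y)\) with \(t\) fixed is at
most
\[
-\frac{\alpha h}8\one_{\{\text{wrong}\}}+5C_0\kappa\alpha h
+C_0\sum_{i\in\mathrm{cell}}\bigl(2u_i+\one_{\{q_i=0\}}\bigr).
\]
Sum over the \(bR\) cells and multiply by \(\zeta\). We have \(hbR=\theta_sn\),
and \(2\sum_iu_i\le\kappa\alpha\theta_sn\) by \eqref{eq:readtotal}. At most
\(X_{s-1}\) servers are idle, and \(\zeta C_0\le1/2\). The second part therefore
contributes at most
\begin{equation}
\label{eq:second}
-\frac{\zeta\alpha h}8\,Y+6C_0\kappa\,\zeta\alpha\theta_sn+\tfrac12X_{s-1}.
\end{equation}
Since \(\zeta\alpha\theta_s=64\delta\), the terms in \(Y\) in \eqref{eq:first}
and \eqref{eq:second} cancel. The middle term of \eqref{eq:second} equals
\(384\cdot2^{-14}\delta n\le\delta n/16\). Adding the two bounds proves the
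claim.
\end{proof}

\subsection{Idle Fraction}

We pass from one level to the next, as in the layered induction of \cite{ABKU},
but downward.

\begin{proposition}
\label{prop:idle}
For large \(n\), the idle fraction of the module is at most \(\eps/4\).
\end{proposition}

\begin{proof}
We show that, in stationarity,
\begin{equation}
\label{eq:induction}
\Pp(X_s>2Sn/d_s)\to0\qquad\text{as }n\to\infty,\quad s=0,\dots,S .
\end{equation}
Implicit constants in this proof may depend on \(\alpha\) and \(\eps\).

An ordinary server has \(r_i\ge a_L(q_i)\), and a helper has
\(r_i\ge(1+\alpha/8)\one_{\{q_i<L'\}}\). By the basic coupling, \(Q\) dominates
a vector of independent stationary birth--death chains with these arrival rates.
Such a chain is at most \(S\) with probability at most
\(e^{-\alpha(L-S)^2/2}\) in the first case and \((1+\alpha/8)^{S-L'}\) in the
second. Both are at most \(1/d_0\). This proves \eqref{eq:induction} for
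\(s=0\).

Assume it for \(s-1\), and put \(W=(\Psi-(S+1)R)^+\). If \(W>0\), then
\(X_s\ge R\) by \eqref{eq:sandwich}, so Proposition~\ref{prop:stage} applies. If
also \(X_{s-1}\le2Sn/d_{s-1}\), then \(\Lg\Psi\le-\delta n/32\) by
\eqref{eq:parameters}. The function \(\Psi\) is \(O(n)\), its jumps are at most
\(2\), and the total jump rate is \(O(n)\). Hence
\(\Lg W^2\le2W\Lg\Psi+O(n)\), and
\[
0=\E\,\Lg W^2\le-\frac{\delta n}{16}\,\E W
+O(n^2)\,\Pp(X_{s-1}>2Sn/d_{s-1})+O(n).
\]
Thus \(\E W=o(n)\). Since \(X_s\le(S+1)R+W\) and \(S\ge2\), Markov's inequality
gives \eqref{eq:induction} for \(s\).

At \(s=S\) we obtain \(\E X_S/n\le2S/d_S+o(1)\le\eps/8+o(1)\).
\end{proof}

\subsection{The Optimal Growth Rates}

\begin{theorem}
\label{thm:upper}
Let \(0<\alpha\le1\), \(0<\eps\le1/4\) and \(S=\log^*(1/\eps)\). There is
\(N_0(\alpha,\eps)\) with the following property. If every service rate that
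occurs is shared by at least \(N_0\) servers, then some \(\alpha\)-smooth
routing map satisfies
\[
m(p)\le S+C\sqrt{\frac{\log(S/\alpha)}{\alpha}} .
\]
\end{theorem}

\begin{proof}
For unit rates, carry out the construction with \(\alpha/4\) in place of
\(\alpha\), and combine Propositions~\ref{prop:normalize}, \ref{prop:rates},
\ref{prop:mean} and~\ref{prop:idle}. In general, split the arrivals at random
among the classes of equal rate, in proportion to their capacities. Each class
is then a time-rescaled unit-rate system at load \(1-\eps\).
\end{proof}

\begin{corollary}
\label{cor:main}
Fix \(\alpha>0\) and consider \(N\) unit-rate servers. Let \(m^*_N(\eps)\) be
the infimum of \(m(p)\) over \(\alpha\)-smooth maps, and
\(m^{\mathrm{mon}}_N(\eps)\) the infimum over the monotone ones. As
\(\eps\to0\),
\[
\limsup_{N\to\infty}m^{\mathrm{mon}}_N(\eps)\sim\sqrt{\frac{2\log(1/\eps)}{\alpha}},
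\qquad
\limsup_{N\to\infty}m^*_N(\eps)\sim\log^*(1/\eps).
\]
The same holds with \(\liminf\). Reflected UAS with inverse temperature
\(\alpha\) attains the first asymptotic.
\end{corollary}

\begin{proof}
The monotone statements are Theorems~\ref{thm:monotone} and~\ref{thm:uas}. The
other follows from Theorem~\ref{thm:lower}, and from Theorem~\ref{thm:upper}
applied with \(\min\{\alpha,1\}\).
\end{proof}

\begin{remark}
For \(\eps\le\alpha\le1/4\) and large \(N\), the difference \(m_N^*(\eps)-S\)
lies between \(\alpha^{-1/2}/C-C\) and \(C\sqrt{\log(S/\alpha)/\alpha}\). The
dependence on \(\alpha\) is thus additive, and for small \(\alpha\) it is
determined up to a factor of order \(\sqrt{\log(S/\alpha)}\).
\end{remark}

\section{Discussion and Scope}

For many identical servers at fixed smoothness, no monotone map improves on
Reflected UAS to first order in heavy traffic. Nonmonotone maps improve on it
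down to \(\log^*(1/\eps)\), and no further. Neither growth rate can be read from
the equilibrium of the reflected ODE in \cite{Subedi}, which for identical
servers is the origin at every subcritical load.

The lower bounds hold for every \(N\), but the upper bounds take \(N\) large
first. Some such restriction is necessary, since comparison with one pooled
server gives \(m(p)\ge(1-\eps)/(N\eps)\) for identical servers. We give no
explicit \(N_0\). The constructed map has large constants and uses both the load
and the server labels. It identifies the limit of smooth routing and is not a
practical proposal. In particular, it says nothing about the ten-server
benchmark of \cite{Subedi}.

For heterogeneous rates, Theorem~\ref{thm:monotone} applies to Reflected UAS
with smoothness constant \(\alpha\max_i\mu_i^{-\beta}\). By
Theorem~\ref{thm:upper}, the unbounded gap persists when any fixed rate vector
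is replicated many times. We do not determine the leading constant of Reflected
UAS in that case. The exact second-order terms in Corollary~\ref{cor:main} also
remain open.

\appendix
\section{Supplementary Derivation: From Modules to Routing Maps}
\label{sec:appendix}

We prove Proposition~\ref{prop:normalize}. We first combine modules into a block
whose total arrival rate never much exceeds its capacity. We then combine
independent blocks and send the unused arrivals to spare servers.

\subsection{Blocks}

Let \(A(q)=\sum_ir_i(q)\le A^*\) be the total arrival rate of the module. By
flow balance, its stationary mean \(\bar A\) lies in \([(1-\eps/4)n,n]\). Choose
\(J\) with \(2A^*\le\eps Jn/4\). A block consists of \(J\) layers of \(M\)
copies of the module, and has \(n'=JMn\) servers. Let \(A_j\) be the average of
\(A\) over the copies in layer \(j\), and define
\[
F_1=J\bar A+2A^*,\qquad
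\chi_j=\min\{1,F_j/(2A^*)\},\qquad
F_{j+1}=F_j-\chi_jA_j .
\]
The copies in layer \(j\) use the arrival rates \(\chi_jr_i\).

Since \(F_{j+1}\ge F_j/2\), the total arrival rate \(H\) of the block satisfies
\[
H=M(F_1-F_{J+1})\le(1+\eps/4)n'.
\]
The map \(F_j\mapsto F_{j+1}\) is \(1\)-Lipschitz, so one job changes each
\(F_j\) by at most \(A^*/M\). Also \(F_j\ge2^{-J}F_1\). Hence the rates of the
block are \(\alpha\)-smooth for large \(M\).

Summing \(V\) over the copies shows that the block is positive recurrent. For
each integer \(l\ge1\), \eqref{eq:module} gives
\(\Lg^\chi V^l\le B_l-|q|_1^{2l-1}/B_l\) for some constant \(B_l\). Every
stationary moment of a copy is therefore bounded uniformly in \(M\).

We claim that \(\chi_j\to1\) and \(A_j\to\bar A\) in probability as
\(M\to\infty\). Suppose this holds for the earlier layers. Then
\(F_j\to(J-j+1)\bar A+2A^*\), so \(\chi_j\to1\). The joint laws of two copies in
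layer \(j\) are tight. For finitely supported functions \(f\) of these two
copies, the identity \(\E\,\Lg f=0\) passes to the limit. Every limit point thus
solves the balance equations of two independent modules, and is the product of
their stationary laws. The copies in a layer are exchangeable, so
\(A_j\to\bar A\) in \(L^2\). This proves the claim.

The mean queue lengths converge as well, by the moment bounds. We may therefore
fix \(M\) so that the block has \(\alpha\)-smooth rates, mean queue length at
most \(m_0+1\), and \(\bar H:=\E H\ge(1-\eps/3)n'\).

\subsection{Spare Servers}

Take \(U=\lfloor(1-2\eps)N/n'\rfloor\) independent blocks, with states
\(q^1,\dots,q^U\). The remaining \(N'=N-Un'\) servers are spare, and
\(2\eps N\le N'\le2\eps N+n'\). Give each spare server the arrival rate
\[
v=\frac1{N'}\Bigl((1-\eps)N-\sum_{l=1}^UH(q^l)\Bigr).
\]
The bracket is at least \(3\eps N/4\), and one job changes it by at most
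\(2n'\). For large \(N\), all rates are thus positive and \(\alpha\)-smooth.
They sum to \(\lambda=(1-\eps)N\), so dividing by \(\lambda\) gives an
\(\alpha\)-smooth routing map. When the blocks are stationary and \(N\) is
large,
\[
\bar v:=\E v\le1-\frac{2\eps N}{3N'}\le\frac34 .
\]

It remains to bound the spare queues. For one block, let \(g(q)\) be the
expected integral of \(H-\bar H\) from state \(q\) until the block is empty,
shifted to have stationary mean zero. Then \(\Lg g=\bar H-H\). By
\eqref{eq:module}, the expected emptying time, and hence \(|g|\), grows at most
quadratically. Put \(G=\sum_lg(q^l)/N'\), so that \(\Lg G=v-\bar v\). Let
\(\Gamma\) be the sum, over all transitions, of the rate times the squared
increment of \(G\). Independence and the moment bounds give
\(\E|G|=O(N^{-1/2})\) and \(\E\Gamma=O(N^{-1})\).

For the length \(X\) of a spare queue,
\begin{align*}
\Lg(X-G)^2&=2(X-G)\bigl(\bar v-1+\one_{\{X=0\}}\bigr)+v+\one_{\{X>0\}}+\Gamma\\
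&\le-X/2+2|G|+v+1+\Gamma .
\end{align*}
Start with stationary blocks and empty spare queues. By \eqref{eq:comparison},
for large \(N\) the upper limit of the time averages of \(\E X\) is at most
\(4\). The time-averaged laws of the whole chain are therefore tight, so the
chain is positive recurrent. Fatou's lemma gives \(\E X\le4\) in stationarity.
Hence \(m(p)\le\max\{m_0+1,4\}\le m_0+4\). \qed

\end{document}
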